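# On the Optimal Rate for the Index in Single-Index Coefficient Models With Truncated Noise

Claude

*Autonomous unpublished manuscript*

We determine how far the root-$n$ rate for the index of a single-index coefficient model can be improved when the error density is smooth on a bounded interval and jumps at both ends. The covariates are bounded, each error is independent of the past and of the current covariates, and the coefficient functions have known Hölder smoothness $s\ge2$. Under mixing, design, and identifiability conditions, the minimax rate is $n^{-(2s+1)/(2s+2)}$, with no logarithmic factor. For two derivatives this is $n^{-5/6}$, strictly between the least squares rate $n^{-1/2}$ and the parametric rate $n^{-1}$. The rate is attained without knowing the error density or the truncation point, by an estimator that is asymptotically normal under geometric absolute regularity. When the jumps have height of order $\nu_n$, the root-$n$ rate can be improved if and only if $\nu_nn^{s/(2s+1)}\to\infty$. We verify the conditions for independent designs and, with a fixed error density, for uniformly ergodic autoregressions with nonconstant slopes.

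KEY WORDS: Minimax lower bound; Nonlinear autoregression; Nonregular errors; Single-index model; Truncated normal distribution; Varying-coefficient model.

## 1. INTRODUCTION

Xia and Li (1999) studied the single-index coefficient model

$$y_t=\Phi(g(\theta,Z_t))^TX_t+\varepsilon_t,\qquad t=1,\dots,n, \tag{1}$$

where $X_t=(1,x_{t1},\dots,x_{tp})^T$, the function $g$ is known, and $\theta\in\mathbb R^k$ and $\Phi=(\phi_0,\dots,\phi_p)^T$ are unknown. The covariates may be lagged responses, and $p=0$ gives the model of Ichimura (1993). For twice differentiable $\Phi$ and strongly mixing data, they obtained a root-$n$ asymptotically normal estimator of $\theta$. Later asymptotic theory retains this rate (Lu, Tjøstheim, and Yao 2007), and efficiency bounds for index models assume errors with finite Fisher information (see, e.g., Xu, Jia, Chen, and Chen 2026).

The dynamic noise in Example 2 of Xia and Li is a truncated normal, whose density jumps at both ends of its support. In smooth, identified parametric regressions, such jumps permit the rate $n^{-1}$ (Hirano and Porter 2003; Chernozhukov and Hong 2004). The principle of Stein (1956), that a semiparametric problem is as hard as its hardest parametric submodel, would therefore suggest the rate $n^{-1}$ for $\theta$.

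We show that neither $n^{-1/2}$ nor $n^{-1}$ is the answer. Let $\Phi$ have smoothness $s\ge2$, and let the jumps have height of order $\nu$, which may depend on $n$. Under the conditions of Section 2, no estimator converges uniformly faster than

$$r_n=\min\{n^{-1/2},\ (n\nu)^{-(2s+1)/(2s+2)}\}, \tag{2}$$

and $r_n$ is attained whenever the second term is the smaller one. For a fixed error density and $s=2$, the optimal rate is $n^{-5/6}$.

It is known that irregular errors speed up the estimation of a regression curve (Hall and Van Keilegom 2009; Meister and Reiß 2013; Jirak, Meister, and Reiß 2014). The closest earlier result is that of Reiß and Selk (2017). For independent data and $s\le1$, they found the exponent $(2s+1)/(2s+2)$ for linear functionals of a univariate boundary curve. Our estimator uses an idea from that work and from the area estimators of Korostelev and Tsybakov (1993), which is to correct a preliminary boundary by counting observations near it. We combine this with a split-sample one-step correction in the manner of Bickel (1982).

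These results do not determine the rate for $\theta$, and to our knowledge that rate has not been found even for $p=0$ and independent data. The index is not a functional of a univariate curve. Changing it moves the support of the response in a direction that no change of $\Phi$ can reproduce. Our lower bound rests on the fact that a suitable random perturbation of $\phi_0$ nevertheless hides *every* fixed perturbation of the regression function that is uniformly small compared with $r_n$. This remains true when the covariates are generated by past responses.

Section 2 gives the estimator and the two theorems. Section 3 applies them to regression and autoregression, and Section 4 concludes. All proofs are in the Appendix.

## 2. METHOD OF ESTIMATION AND MAIN RESULTS

Let $U_t=(Z_t,X_t)$ take values in a compact set $\mathcal K$. Let $\mathcal F_t=\sigma(U_i,y_i:1\le i\le t)$, which is trivial for $t\le0$. The set $\Theta\subset\mathbb R^k$ is compact and convex. The function $g$ and its first two derivatives in $\theta$ are jointly continuous, and $\dot g=\partial g/\partial\theta$.

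Fix $s\ge2$ and put $l=\lceil s\rceil-1$. The class $\mathcal H_s(L)$ consists of functions on $\mathbb R$ whose components have derivatives of orders $0,\dots,l$ bounded by $L$, the last being $(s-l)$-Hölder with constant $L$. Write
$$F_{\vartheta,\Psi}(U)=\Psi(g(\vartheta,Z))^TX,\qquad F_0=F_{\theta,\Phi},\qquad z=g(\theta,Z).$$

Let $\nu=\nu_n\in(0,1]$ be the order of the jumps. For a fixed error density we take $\nu=1$. Define
$$n_*=\max\{n\nu,\ n^{(s+1)/(2s+1)}\},\qquad h=n_*^{-1/(s+1)},\qquad \tau=h^s.$$
Then

$$r_n=\tau h^{1/2}=(\tau/n_*)^{1/2},\qquad n\nu h\tau\le n_*h\tau=1,\qquad nh\tau^2\le1. \tag{3}$$

As usual, estimation is confined to a region where the design is well behaved. Fix a Borel set $\mathcal A\subset\mathcal K$ and put $\omega=1(U\in\mathcal A)$. Fix also a nonzero Lipschitz function $\kappa$, with $0\le\kappa\le1$ and compact support in $(0,1)$. Any other interval of index values can be reduced to $[0,1]$ by rescaling $g$. Let $m=\lfloor n/2\rfloor$, and let $\mathbb P_1$ and $\mathbb P_2$ denote averages over $1\le t\le m$ and $m<t\le2m$. The estimator has three steps.

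*Step 1: a boundary inside the support.* Let $(\tilde\theta,\tilde\Phi)$ be a measurable minimizer of
$$\max_{t\le m}|y_t-F_{\vartheta,\Psi}(U_t)|$$
over $\Theta\times\mathcal H_s(L)$, and let $\hat b$ be the minimum. Let $\mathcal C$ be the set of pairs for which this criterion is at most $\hat b+C_0\tau$, where $C_0$ is a large constant. Put
$$\tilde F=F_{\tilde\theta,\tilde\Phi},\qquad \tilde z=g(\tilde\theta,Z),\qquad H(U)=\min_{(\vartheta,\Psi)\in\mathcal C}F_{\vartheta,\Psi}(U)+\hat b-\tau .$$

*Step 2: an instrument.* Put $\tilde D=\dot g(\tilde\theta,Z)\,\tilde\Phi'(\tilde z)^TX$. With $N=\lceil n_*^{1/5}\rceil$ and $K_i(x)=N(1-|Nx-i|)_+$ for $1\le i<N$, let
$$\tilde M_i=\mathbb P_1[\omega K_i(\tilde z)\tilde DX^T]\,\{\mathbb P_1[\omega K_i(\tilde z)XX^T]\}^{-1}.$$
Define $\tilde V=\omega\kappa(\tilde z)(\tilde D-\tilde M_iX)$, where $i/N$ is the grid point nearest to $\tilde z$.

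*Step 3: counting exceedances.* Let $\xi_t=1\{y_t>H(U_t)\}$ and $\zeta=n_*^{-1/3}$. Put
$$\hat f=\frac{\mathbb P_2[\omega\kappa(\tilde z)1(H-\zeta<y\le H)]}{\zeta\,\mathbb P_2[\omega\kappa(\tilde z)]},\qquad \hat J=\mathbb P_2[\tilde V\tilde D^T].$$
The estimator and its estimated covariance matrix are

$$\hat\theta=\tilde\theta+\hat J^{-1}\mathbb P_2\big[\tilde V\,(H+\xi/\hat f-\hat b-\tilde F)\big], \tag{4}$$

$$\hat\Sigma=\frac{1}{m\hat f^{\,2}}\,\hat J^{-1}\mathbb P_2[\tilde V\tilde V^T\xi]\,(\hat J^{-1})^T .$$

If a required inverse does not exist, we set $\hat\theta=\tilde\theta$ and $\hat\Sigma=I$.

The variable $H+\xi/\hat f$ in (4) is nearly unbiased for the upper end of the conditional support of $y$. Its variance is of order $\tau/\nu$ on average. Step 3 is therefore an ordinary one-step correction in a regression with very little noise.

We use the following conditions. The law of the data may depend on $n$, but $L$ does not.

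**(C1)** $\theta\in\Theta$ and $\Phi\in\mathcal H_s(L)$.

**(C2)** $\varepsilon_t$ is independent of $(\mathcal F_{t-1},U_t)$ and has a density $f$ that vanishes outside $[-b,b]$. On $[-b,b]$, the function $\lambda=\log f$ is twice continuously differentiable, and
$$\nu/L\le f\le L,\quad f(\pm b)\le L\nu,\quad |\lambda'|\le L\log n,\quad |\lambda''|\le L,\quad E|\lambda'(\varepsilon_t)|^{12}\le L.$$

**(C3)** $\{(U_t,y_t)\}$ is strictly stationary, with strong mixing coefficients $\alpha(i)\le Le^{-i/L}$.

**(C4)** On $[0,1]$, the matrix measures $E(\omega XX^T;z\in dx)$ and $E(\omega\dot g_i(\theta,Z)XX^T;z\in dx)$, $i\le k$, have densities $W$ and $W_i$. These are bounded by $L$ and $L$-Lipschitz, and $W\ge L^{-1}I$.

**(C5)** $J=E(VD^T)\ge L^{-1}I$, where
$$D=\dot g(\theta,Z)\,\Phi'(z)^TX,\qquad V=\omega\kappa(z)\{D-M(z)X\},$$
$$M(z)=E(\omega DX^T|z)\{E(\omega XX^T|z)\}^{-1}.$$

**(C6)** $E|F_{\vartheta,\Psi}(U)-F_0(U)|\ge\iota(|\vartheta-\theta|)$ on $\Theta\times\mathcal H_s(L)$, for a fixed nondecreasing function $\iota$ that is positive on $(0,\infty)$.

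The lower bound is local. Fix an interior point $\theta^*$ of $\Theta$ and $\Phi^*\in\mathcal H_s(L)$. Put $F^*=F_{\theta^*,\Phi^*}$, $z^*=g(\theta^*,Z)$, and
$$\mathcal N_\rho=\{(\theta,\Phi):\theta\in\Theta,\ |\theta-\theta^*|\le\rho,\ \Phi-\Phi^*\in\mathcal H_s(\rho)\}.$$

**(C7)** The conditional law of $U_t$ given $\mathcal F_{t-1}$ does not depend on the regression function. There is a fixed $d_0\ge1$ such that, whenever $y_t=F(U_t)+\varepsilon_t$ with $F$ measurable and $\sup|F-F^*|\le1/L$, the conditional density of $z_t^*$ given $\mathcal F_{t-d_0}$ exists and is at most $L$.

Condition (C2) holds with $\nu=1$ for any fixed density that is positive and twice continuously differentiable on $[-b,b]$. It holds with $\nu=e^{-b^2/2}$ for the standard normal truncated to $[-b,b]$, uniformly in $1\le b\le\log n$. Condition (C4) is a first-order version of the smoothness usually required of conditional moments. Condition (C5) says that the index is locally identified after $\Phi$ has been projected out, and (C6) is global identification. Condition (C7) allows feedback from the responses to the design.

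**Theorem 1.** Under (C2) and (C7), for every $\rho>0$,

$$\lim_{c\downarrow0}\ \liminf_{n\to\infty}\ \inf_{\check\theta}\ \sup_{(\theta,\Phi)\in\mathcal N_\rho}P_{\theta,\Phi}\big(|\check\theta-\theta|>c\,r_n\big)=1. \tag{5}$$

The infimum is over all estimators, including those that know $f$ and the design mechanism.

The proof varies only $\theta$ and $\phi_0$. Thus a single unknown coefficient function is enough to cause the whole loss relative to the parametric rate.

**Theorem 2.** Suppose that $\nu\ge n^{-s/(2s+1)}$ and that $C_0$ is sufficiently large. Uniformly over all laws satisfying (C1)–(C6),
$$\hat\theta-\theta=O_p(r_n),\qquad \hat\Sigma=O_p(r_n^2),\qquad \int_0^1|\tilde\Phi-\Phi|=O_p(\tau).$$
If the bound in (C3) also holds for the absolute regularity coefficients, then along every sequence of such laws,
$$\hat\Sigma^{-1/2}(\hat\theta-\theta)\xrightarrow{D}N(0,I).$$
Condition (C6) can be dropped if the diameter of $\Theta$ is at most a constant $\rho_0>0$. The constants $C_0$ and $\rho_0$ depend only on $s$, $L$, $\kappa$, the dimensions, and bounds for $\Theta$, $\mathcal K$, $g$, and its derivatives.

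Informally, each of the $1/h$ windows of index values locates the boundary to within $\tau$, and averaging over the windows gives $\tau h^{1/2}$. The averaging also produces a normal limit, in contrast to the Poisson-type limits of parametric models. Wald confidence regions then have diameter of order $r_n$.

## 3. EXAMPLES AND APPLICATIONS

In both examples, the index and the regressors are built from the same variables:
$$Z=(u,w^T)^T,\qquad w\in\mathbb R^p,\qquad X=(1,w^T)^T,\qquad g(\theta,Z)=u+\theta^Tw .$$
Following Fan, Yao, and Cai (2003), we omit $u$ from the regressors, because it is a linear combination of the index and $w$. We assume that, at the center of $\mathcal N_\rho$, the slopes are nonconstant in the sense that

$$P\big\{(\phi_1^{*\prime}(z_t^*),\dots,\phi_p^{*\prime}(z_t^*))\ne0\big\}>0. \tag{6}$$

We call $r_n$ the minimax rate on $\mathcal N_\rho$ if (5) holds and some estimator has error $O_p(r_n)$ uniformly on $\mathcal N_\rho$.

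*Example 1.* Let the $Z_t$ be iid, with a bounded, compactly supported density that is Lipschitz near almost every point. Let the errors be iid, independent of the design, and standard normal truncated to $[-b_n,b_n]$, where $1\le b_n\le\log n$.

**Corollary 1.** Assume (6) and let $\rho$ be sufficiently small. If $b_n^2\le\frac{2s}{2s+1}\log n$, then the minimax rate on $\mathcal N_\rho$ is
$$(ne^{-b_n^2/2})^{-(2s+1)/(2s+2)}.$$
An estimator with error $o_p(n^{-1/2})$ uniformly on $\mathcal N_\rho$ exists if and only if
$$\frac{2s}{2s+1}\log n-b_n^2\to\infty .$$

For $s=2$, the transition is at $b_n^2=.8\log n$. With the truncation point $b=12$ used by Xia and Li, the two terms in (2) cross at $\log n=180$, so the improvement is purely asymptotic for that noise. Only much tighter truncation can matter at ordinary sample sizes.

*Example 2.* Consider the stationary autoregression
$$y_t=\phi_0(z_t)+\sum_{i=1}^p\phi_i(z_t)y_{t-i-1}+\varepsilon_t,\qquad z_t=y_{t-1}+\sum_{i=1}^p\theta_iy_{t-i-1}.$$
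The innovations have a fixed density satisfying (C2) with $\nu=1$. Suppose that $\sup|F^*|<\bar y-b$ on a cube $[-\bar y,\bar y]^{p+1}$, which we take as the state space. Suppose also that the chain at $(\theta^*,\Phi^*)$ is uniformly ergodic on this cube.

Both requirements hold, for instance, if $\sup|F^*|<b$ on $[-2b,2b]^{p+1}$. In that case the $(p+1)$-step transition density is bounded below near the origin.

**Corollary 2.** Assume (6) and let $\rho$ be sufficiently small. The minimax rate for the index of this autoregression on $\mathcal N_\rho$ is $n^{-(2s+1)/(2s+2)}$. For suitable $\Theta$, $\mathcal A$, and $\kappa$, the estimator (4) attains this rate and is asymptotically normal.

## 4. CONCLUSION

Under the conditions above, with a fixed truncated noise law and twice differentiable coefficients, the root-$n$ rate for the threshold variable can be improved to $n^{-5/6}$ and no further. The improvement disappears when the jumps are of order $n^{-2/5}$ or smaller. Below that order we have proved only the lower bound $n^{-1/2}$.

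Our estimator uses the smoothness, the constants of the model class, and the order of $\nu$, and we make no claim about its computational cost. Adaptation, sharp constants, and errors truncated on one side only are not treated here.

## APPENDIX: PROOFS

The letters $c$ and $C$ denote positive constants that do not depend on $n$, and $n$ is taken sufficiently large. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$. Lemmas A.1 and A.2 concern the lower bound, and Lemmas A.3–A.5 concern the estimator.

### Lemma A.1

Let $\mathcal J$ be finite. Let $Q_\sigma$, $\sigma\in\{0,1\}^{\mathcal J}$, be probability measures with densities $A_*\prod_jA_j(\sigma_j)$ with respect to a common measure, where all factors are nonnegative measurable functions. Let $\bar Q$ be the average of the $Q_\sigma$, and put
$$q_j=\frac{A_j(1)-A_j(0)}{A_j(1)+A_j(0)},\qquad S=\sum_j\bar Eq_j^2 .$$
Then $\|Q_{(1,\dots,1)}-Q_{(0,\dots,0)}\|\le2S^{1/2}+8S$.

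*Proof.* Fix $\sigma_j=1$ and average over the other coordinates. The result is a probability measure with density $1+q_j$ relative to $\bar Q$. Fixing two coordinates gives the density $(1+q_i)(1+q_j)$. Hence $\bar Eq_j=0$ and $\bar Eq_iq_j=0$ for $i\ne j$, so that $\bar E(\sum q_j)^2=S$. No independence is needed.

The two extreme measures have densities $\prod(1\pm q_j)$. Since $\log(1+x)\ge x-x^2$ for $|x|\le1/2$,
$$\Big(1-\prod(1\pm q_j)\Big)_+\le\Big|\sum q_j\Big|+4\sum q_j^2 ,$$
the inequality being trivial when $\sum q_j^2>1/4$. Each extreme measure is therefore within $S^{1/2}+4S$ of $\bar Q$. ∎

### Lemma A.2

Assume (C2) and (C7), and fix $\rho>0$. Let $P_F$ be the law of the sample when the regression function is $F$. There is a random scalar function $B\in\mathcal H_s(\rho)$, with $|B|\le C\tau$ and $|B'|\le C\tau/h$, that has the following property. For each fixed $\eta\in(0,1]$, all large $n$, and every measurable $a:\mathcal K\to\mathbb R$ with $|a|\le\eta r_n$,
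$$\|E_BP_{F^*+B(z^*)+a}-E_BP_{F^*+B(z^*)}\|\le C\eta,$$
where $C$ does not depend on $\eta$ or $a$.

*Proof. Step 1: the prior and a factorization.* Let $\chi$ be infinitely differentiable, with $0\le\chi\le1$, support in $(-1,1)$, and $\chi=1$ on $[-1/2,1/2]$. Take $O(1/h)$ integers $j$ such that the *cores* $[(j-\frac12)h,(j+\frac12)h)$ cover the range of $z^*$. Let $\ell_j$ be affine functions whose values at $-1$ and $1$ are all independent and uniform on $[-1,1]$. Define
$$B(x)=\tau_0\sum_j(\chi\ell_j)(x/h-j),\qquad \tau_0=c_0\tau .$$
At most two terms overlap, so $|B^{(i)}|\le Cc_0h^{s-i}$ for $i\le l+1$. Thus $B\in\mathcal H_s(\rho)$ if $c_0\le1$ is small.

Let $a_j$ equal $a$ when $z^*$ lies in core $j$, and zero otherwise. We first add the $a_j$ with $j$ even and then those with $j$ odd. In each of these two comparisons, we condition on the $\ell_j$ of the other parity. By the triangle inequality and convexity, it suffices to compare $\sigma\equiv0$ with $\sigma\equiv1$ for the regression functions
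$$F^*+\Delta_0+\sum_{j\in\mathcal J}\{\tau_0(\chi\ell_j)(z^*/h-j)+\sigma_ja_j\}.$$
Here $\mathcal J$ contains one parity, $\Delta_0$ is fixed with $|\Delta_0|\le C\tau$, and the $\ell_j$, $j\in\mathcal J$, are integrated out. Condition (C7) applies to all of these functions.

Say that observation $t$ is in *window* $j$ if $\chi(z_t^*/h-j)>0$. The windows with $j\in\mathcal J$ are disjoint. Relative to the design kernels and Lebesgue measure for the responses, the likelihood is the product of $f$ evaluated at the residuals. The mixtures therefore have the form in Lemma A.1, with $A_j(\sigma_j)$ the integrated likelihood of window $j$.

Put $\gamma=\eta r_n/\tau_0=\eta h^{1/2}/c_0$. We will show that

$$\bar Eq_j^2\le C\gamma^2. \tag{A.1}$$

This gives $S\le C\eta^2$ and proves the lemma. We work under the joint law of the data, the $\ell_j$, and independent fair bits $\sigma_j$. Fix $j$, suppress it where possible, and write $x_t=z^*_t/h-j$. Let $(\ell^0,\sigma^0)$ be the values in this window that generated the data. We identify an affine function $\ell$ with $(\ell(-1),\ell(1))$ and use the maximum norm.

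*Step 2: the smooth part of the likelihood.* At a candidate $(\ell,\sigma)$, the residual of an observation in the window is $\varepsilon_t-\delta_t$, where
$$\delta_t=\tau_0\chi(x_t)(\ell-\ell^0)(x_t)+(\sigma-\sigma^0)a_j(U_t)=O(\tau).$$
Extend $\lambda$ to $\mathbb R$ with $|\lambda''|\le L$, and let $\Lambda(\ell,\sigma)$ be the sum of $\lambda(\varepsilon_t-\delta_t)$ over the window. Then
$$A(\sigma)=\frac14\int_{\mathcal S(\sigma)}e^{\Lambda(\ell,\sigma)}\,d\ell,$$
where $\mathcal S(\sigma)$ is the set of $\ell\in[-1,1]^2$ for which all these residuals lie in $[-b,b]$.

Let $n_j$ be the number of observations in the window. Put $c_{1t}=\chi(x_t)$, $c_{2t}=x_t\chi(x_t)$, and $c_{3t}=a_j(U_t)/(\eta r_n)$. Each is bounded in absolute value by the indicator of the window. By the mean value theorem,

$$|\Lambda(\ell,\sigma)-\Lambda(\ell',\sigma')|\le Y(\|\ell-\ell'\|+\gamma),\qquad \ell,\ell'\in[-1,1]^2, \tag{A.2}$$

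where
$$Y=C\tau\sum_{i=1}^3\Big|\sum_tc_{it}\lambda'(\varepsilon_t)\Big|+C\tau^2n_j .$$

Split the times into residue classes modulo $d_0$. By (C7), the count in each class is stochastically dominated by a binomial variable with parameters $n$ and $Ch$. Hence $\bar En_j^{12}\le C(nh)^{12}$. Rosenthal's inequality for martingales (Hall and Heyde 1980, thm. 2.12) gives
$$\bar E\Big|\sum_tc_{it}\{\lambda'(\varepsilon_t)-E\lambda'(\varepsilon_t)\}\Big|^{12}\le C(\bar En_j^6+\bar En_j)\le C(nh)^6.$$
Also $|E\lambda'(\varepsilon_t)|=|f(b)-f(-b)|\le L\nu$. By (3),

$$(\bar EY^{12})^{1/12}\le C\{\tau(nh)^{1/2}+\tau\nu nh+\tau^2nh\}\le C. \tag{A.3}$$

*Step 3: the support constraints.* The set $\mathcal S(\sigma^0)$ is defined by constraints $\ell(x_i)\in\mathcal I_i$ at finitely many *nodes*. There are two end nodes, $x_i=\pm1$, with $\mathcal I_i=[-1,1]$. Each observation in the window adds a node $x_t$, with an interval of length $2b/\{\tau_0\chi(x_t)\}\ge2$. Changing $\sigma^0$ to $1-\sigma^0$ translates each interval by at most $\gamma$, because $\chi=1$ wherever $a_j\ne0$.

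The *slack* of $\ell\in\mathcal S(\sigma^0)$ at a node is the distance from $\ell(x_i)$ to the nearer end of $\mathcal I_i$. Let $\ell^\circ$ maximize the smallest slack, and call the maximum $\mu\in[0,1]$.

Suppose that $\beta=\gamma/\mu<1$, and measure each interval from $\ell^\circ(x_i)$. The translated interval then contains $(1-\beta)\mathcal I_i$ and is contained in $(1+\beta)\mathcal I_i$. Consequently, the contraction with center $\ell^\circ$ and ratio $1-\beta$ maps each of $\mathcal S(0)$ and $\mathcal S(1)$ into the other. It moves points by at most $2\beta$, and $\gamma\le\beta$. A change of variables and (A.2) give
$$\min_\sigma A(\sigma)\ge(1-\beta)^2e^{-3\beta Y}\max_\sigma A(\sigma).$$
Since $|q_j|\le1$ always, we obtain

$$|q_j|\le(2+3Y)\min(1,\gamma/\mu). \tag{A.4}$$

*Step 4: small margins are rare.* We claim that

$$\bar Q(\mu<v)\le Cv^{5/2}\qquad(v\ge\gamma). \tag{A.5}$$

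We may assume $v\le1/2$. Let $s_i$ be the slack of $\ell^0$ at node $i$, and call the node *tight* if $s_i<2v$. If no node is tight, then $\mu\ge v$. If exactly one is tight, adding the constant $v$ or $-v$ to $\ell^0$, directed away from the nearer end at that node, shows that $\mu\ge v$.

Now suppose that two tight nodes are at least $v^{1/2}$ apart and that all other slacks are at least $6v^{1/2}$. Add to $\ell^0$ the affine function that takes the values $\pm v$ at the two tight nodes, again directed away from the nearer ends. Its absolute value on $[-1,1]$ is at most $5v^{1/2}$, so once more $\mu\ge v$.

Thus $\mu<v$ requires two tight nodes together with one of the following:

(a) the two nodes are less than $v^{1/2}$ apart;

(b) a third node has slack less than $6v^{1/2}$.

The slacks at the end nodes are independent and uniform on $[0,1]$. For the observation nodes, condition on all the $\ell_j$ and $\sigma_j$. We have $s_t\ge(b-|\varepsilon_t|)/\tau_0$, and $f\le C\nu$ within $6\tau_0$ of $\pm b$. Set $s_t=\infty$ outside the window. By (C2), (C7), and (3), for $y\le6$ and any $\mathcal F_{t-d_0}$-measurable interval $T\subset[-1,1]$,

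$$P(s_t<y\,|\,\mathcal F_{t-1})\le C\tau y,\qquad P(x_t\in T,\ s_t<y\,|\,\mathcal F_{t-d_0})\le C|T|y/n. \tag{A.6}$$

Take a union bound over the pairs in (a) and the triples in (b), conditioning successively from the latest observation backward.

First consider configurations whose observation times are at least $d_0$ apart. The second bound in (A.6) applies, and its factor $1/n$ cancels the sum over each time. Each tight node, including an end node, contributes $Cv$. The third node in (b) contributes $Cv^{1/2}$. In (a), at least one node is an observation, and the latest observation must lie within $v^{1/2}$ of the other node. This also contributes $Cv^{1/2}$. The total is at most $Cv^{5/2}$.

In every other configuration, some time follows its predecessor by less than $d_0$. There are at most $d_0$ choices for such a time, and we use the first bound in (A.6) for it. These configurations contribute at most $C\tau v^2$. Since $\tau\le\gamma^{1/2}\le v^{1/2}$ for large $n$, (A.5) follows.

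By (A.5),
$$\bar E\min(1,\gamma/\mu)^{12/5}=\tfrac{12}5\gamma^{12/5}\int_\gamma^\infty v^{-17/5}\,\bar Q(\mu<v)\,dv\le C\gamma^{12/5}.$$
Hölder's inequality with exponents $6$ and $6/5$, together with (A.3) and (A.4), proves (A.1). ∎

In Lemmas A.3–A.5 the assumptions of Theorem 2 hold, so that $n_*=n\nu$. We use
$$n^{1/2}\le n_*\le n,\qquad h\ge n_*^{-1/3},\qquad n^{-1}\le\tau\le n_*^{-2/3}.$$
All probability statements are uniform over the laws considered, and "with high probability" means with probability tending to 1. Functions of $U_t$ and $U_{t+i}$ that are bounded by 1 have covariance at most $4\alpha(i)$ in absolute value (Hall and Heyde 1980, thm. A.5). In particular, the average of a fixed bounded function has variance $O(1/n)$.

Divide $[0,1]$ into $\lceil1/h\rceil$ equal cells $\mathcal U_j$, and let $T_j=\{U\in\mathcal A:z\in\mathcal U_j\}$. For functions of $z$, the symbol $\|\cdot\|$ denotes the supremum norm on $[0,1]$.

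### Lemma A.3

There are $\mathcal F_m$-measurable variables $R_j\ge1$, with $h\sum_jR_j=O_p(1)$, such that with high probability:

(i) $0\le b-\hat b\le C_0\tau$, and hence $(\theta,\Phi)\in\mathcal C$;

(ii) $\max_jR_j\le C\log n$ and $\max_j\mathbb P_21_{T_j}\le Ch$;

(iii) for all $(\vartheta,\Psi)\in\mathcal C$ and all $j$,
$$\mathbb P_1|F_{\vartheta,\Psi}-F_0|\le C\tau,\qquad \sup_{\mathcal U_j}|\Psi-\Phi|\le C(\tau R_j+|\vartheta-\theta|).$$

*Proof.* Fix a function $\Delta$, a set $T$, and a real number $a$, with $|\Delta|+|a|\le C$. Let $\mathcal E(\Delta,T,a)$ be the event that
$$|\varepsilon_t-\Delta(U_t)|\le b+a\quad\text{for all }t\le m\text{ with }U_t\in T.$$
By (C2), given $(\mathcal F_{t-1},U_t)$, the constraint at time $t$ fails with probability at least $e_t=c\nu1_T(U_t)(|\Delta(U_t)|-a)_+$. Since $(1-x)e^x\le1$, successive conditioning gives $E[1_{\mathcal E}\exp(\sum e_t)]\le1$. Hence

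$$P\big\{\mathcal E(\Delta,T,a),\ \mathbb P_1[1_T(|\Delta|-a)_+]\ge x\big\}\le e^{-cn_*x}. \tag{A.7}$$

A Hölder ball of order $s$ on a bounded interval has uniform-norm entropy at most $C\tau^{-1/s}$ at radius $\tau$ (van der Vaart and Wellner 1996, thm. 2.7.1). The functions $F_{\vartheta,\Psi}-F_0$ therefore have a $\tau$-net with at most $\exp(Cn_*\tau)$ members.

Clearly $\hat b\le b$. If $\hat b<b-C_0\tau$, then some net member satisfies $\mathcal E(\Delta,\mathcal K,-(C_0-1)\tau)$. A union bound in (A.7), with $x=(C_0-1)\tau$, proves (i) for large $C_0$. Each member of $\mathcal C$ is within $\tau$ of a net member satisfying $\mathcal E(\Delta,\mathcal K,(C_0+1)\tau)$. The same union bound proves the first part of (iii).

For the local bounds, let $x\in[0,1]$ be the relative position of $z$ in $\mathcal U_j$, and put $\pi_j=1_{T_j}\,(1,x,\dots,x^l)^T\otimes X$. By (C4), $P(T_j)\le Ch$ and $E\pi_j\pi_j^T\ge chI$.

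For a bounded function supported on $T_j$, the covariance at lag $i$ is at most $C\min\{h,\alpha(i)\}$. Its average therefore has variance at most $Ch\log n/n$. By Chebyshev's inequality, outside an event of probability $O(\log n/(nh^2))=o(1)$, we have for all $j$
$$\mathbb P_11_{T_j}\le Ch,\qquad \mathbb P_21_{T_j}\le Ch,\qquad \mathbb P_1\pi_j\pi_j^T\ge chI.$$
Call this event $\mathcal D$. Since $\pi_j$ is bounded, on $\mathcal D$ we have $\mathbb P_1|v^T\pi_j|\ge ch|v|$ for every $v$. For a small constant $c_1$, it follows that
$$\mathbb P_1[1_{T_j}(|v^T\pi_j|-c_1|v|)_+]\ge ch|v|.$$

Consider the integer vectors $v$ with $|v|\le C/\tau$ for which $\mathcal E(\tau v^T\pi_j,T_j,c_1\tau|v|)$ occurs. Let $R_j$ be the maximum of 1 and their lengths. By (A.7) and $n_*h\tau=1$, for $x\ge1$,
$$P(\mathcal D,\ R_j>x)\le\sum_{|v|>x}e^{-c|v|}\le Ce^{-c'x}.$$
This proves (ii) and $h\sum R_j=O_p(1)$.

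Finally, let $(\vartheta,\Psi)\in\mathcal C$. On $\mathcal U_j$, the function $\Psi-\Phi$ is within $C\tau$ of a polynomial in $x$ with coefficient vector $\tau v$, where $v$ is an integer vector and $|v|\le C/\tau$. Since $\hat b\le b$,
$$|\varepsilon_t-\tau v^T\pi_j(U_t)|\le b+C(\tau+|\vartheta-\theta|)\qquad(t\le m,\ U_t\in T_j).$$
Hence either $c_1\tau|v|\le C(\tau+|\vartheta-\theta|)$ or $|v|\le R_j$. Both cases give the second part of (iii). ∎

### Lemma A.4

There is $\Xi_n=O_p(1)$ such that, for $i=1,2$ and all $(\vartheta,\Psi)\in\Theta\times\mathcal H_s(L)$,
$$\big|\mathbb P_i[V(F_{\vartheta,\Psi}-F_0)]-J(\vartheta-\theta)\big|\le\Xi_nn^{-1/2}(\|\delta\|^{2/3}+d)+Cd(\|\delta\|^{1/2}+d),$$
where $\delta=\Psi-\Phi$ and $d=|\vartheta-\theta|$.

*Proof.* Because $\delta$ is bounded and $\delta'$ is Lipschitz,

$$\|\delta'\|\le C\|\delta\|^{1/2}. \tag{A.8}$$

For $z\in[0,1]$, Taylor's theorem then gives
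$$F_{\vartheta,\Psi}-F_0=X^T\delta(z)+D^T(\vartheta-\theta)+O\{d(\|\delta\|^{1/2}+d)\}.$$
The vector $V$ is bounded and vanishes for $z\notin[0,1]$, and $\mathbb P_iVD^T=J+O_p(n^{-1/2})$. It remains to bound $\mathbb P_i[VX^T\delta(z)]$.

Expand $\delta=\sum_{r\ge0}\delta_r\psi_r$ in the cosine basis of $L^2[0,1]$. By Parseval's identity and (A.8),
$$\sum|\delta_r|^2\le\|\delta\|^2,\qquad \sum(1+r)^2|\delta_r|^2\le C\|\delta\|.$$
The series converges uniformly, and Hölder's inequality gives $\sum(1+r)^{4/3}|\delta_r|^2\le C\|\delta\|^{4/3}$. Therefore
$$|\mathbb P_i[VX^T\delta(z)]|\le C\|\delta\|^{2/3}\Big\{\sum_r(1+r)^{-4/3}\big|\mathbb P_i[\psi_r(z)VX^T]\big|^2\Big\}^{1/2}.$$
Since $E(VX^T|z)=0$ and the $\psi_r$ are uniformly bounded, the sum in braces has expectation $O(1/n)$. ∎

### Lemma A.5

Let $G=F_0+b-H$. With high probability:

(i) $|\vartheta-\theta|\le C\tau$ for all $(\vartheta,\Psi)\in\mathcal C$;

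(ii) on each $T_j$, we have $\tau\le G\le C\tau R_j$, $|\tilde F-F_0|\le C\tau R_j$, and $|\tilde D-D|\le C(\tau\log n)^{1/2}$;

(iii) $\omega\kappa(\tilde z)$ vanishes outside $\bigcup_jT_j$, and $\sup_{\mathcal K}|\tilde V-V|\le n_*^{-1/5}\log n$.

*Proof.* The functions $|F_{\vartheta,\Psi}-F_0|$ form a totally bounded class in the uniform norm, so their averages converge uniformly to their expectations. By Lemma A.3(iii) and (C6), for any fixed $\rho_0>0$ we have $d=|\vartheta-\theta|\le\rho_0$ on $\mathcal C$ with high probability. This is the only use of (C6).

Suppose that $\tau\le d\le\rho_0$. Lemma A.3 gives $\|\delta\|\le C(\tau\log n+d)\le Cd\log n$. By Lemmas A.3 and A.4 and (C5),
$$d/L\le C\tau+Cd\big\{\Xi_nn^{-1/2}\tau^{-1/3}\log n+(\tau\log n+\rho_0)^{1/2}+\rho_0\big\}.$$
If $\rho_0$ is small, the last term is at most $d/(2L)$ with high probability. This proves (i).

Next,
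$$G=\max_{\mathcal C}(F_0-F_{\vartheta,\Psi})+(b-\hat b)+\tau.$$
Thus (ii) follows from (i), Lemma A.3, and (A.8). The first part of (iii) holds because $|\tilde z-z|\le C\tau$ and $\kappa$ has compact support in $(0,1)$.

Let $A(x)$ be the matrix whose $i$th row is $\Phi'(x)^TW_i(x)$. Then $A$, $W$, and $M=AW^{-1}$ are bounded and Lipschitz on $[0,1]$. The averages $\mathbb P_1[\omega K_i(z)DX^T]$ and $\mathbb P_1[\omega K_i(z)XX^T]$ estimate $A(i/N)$ and $W(i/N)$ with bias $O(1/N)$ and variance $O(N^2/n)$. Their largest error over $i$ is therefore
$$O_p(N^{-1}+N^{3/2}n^{-1/2})=O_p(n_*^{-1/5}).$$
Replacing $D$ by $\tilde D$ adds $O_p((\tau\log n)^{1/2})$. Replacing $K_i(z)$ by $K_i(\tilde z)$ then adds $O_p(N^2\tau)$. Both are $o_p(n_*^{-1/5})$. Hence $\max_i|\tilde M_i-M(i/N)|=O_p(n_*^{-1/5})$, and (iii) follows because $\kappa$ and $M$ are Lipschitz. ∎

### Proof of Theorem 1

Fix $\eta\in(0,1]$ and take $\Phi=\Phi^*+(B,0,\dots,0)^T$, with $B$ from Lemma A.2. Let $|\theta-\theta^*|\le c_2\eta r_n$, where the constant $c_2$ is so small that $a=F_{\theta,\Phi^*}-F^*$ satisfies $|a|\le\eta r_n$. Then $(\theta,\Phi)\in\mathcal N_\rho$, the function $a$ does not depend on $B$, and
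$$F_{\theta,\Phi}=F^*+B(z^*)+a+\{B(g(\theta,Z))-B(z^*)\}.$$
The term in braces is at most $\epsilon=Cr_n\tau/h$ in absolute value.

By (C2), two translates of $f$ at distance at most $\epsilon$ have Hellinger affinity at least $1-C(\nu\epsilon+\epsilon^2\log^2n)$. The first term accounts for the nonoverlapping parts of the supports, and the second for their intersection. Integrate the observations out in reverse time order. The laws of the sample with and without the term in braces then have affinity at least $1-Cn(\nu\epsilon+\epsilon^2\log^2n)$. By (3),
$$n\nu\epsilon\le Ch^{s-3/2}\to0,\qquad n\epsilon^2\log^2n\le Ch^{2s-2}\log^2n\to0.$$
Lemma A.2 now shows that the mixtures $Q_\theta=E_BP_{F_{\theta,\Phi}}$ satisfy $\|Q_\theta-Q_{\theta^*}\|\le C\eta+o(1)$.

Choose $K$ such values of $\theta$, at mutual distance at least $c_2\eta r_n/K$. If $c<c_2\eta/(2K)$, the closed balls of radius $cr_n$ around them are disjoint. For any estimator, one of these balls contains the estimate with $Q_{\theta^*}$-probability at most $1/K$. At the center $\theta$ of that ball,
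$$Q_\theta(|\check\theta-\theta|>cr_n)\ge1-1/K-C\eta-o(1).$$
The supremum over $\mathcal N_\rho$ is at least this mixture probability. Since $K$ and $\eta$ are arbitrary, (5) follows. ∎

### Proof of Theorem 2

The bound for $\int_0^1|\tilde\Phi-\Phi|$ follows from Lemmas A.3 and A.5(i). For the remaining claims, we work on the $\mathcal F_m$-measurable event on which $\max R_j\le C\log n$ and the conclusions of Lemma A.3(i), Lemma A.3(iii), and Lemma A.5 hold. This event has high probability, and the martingales below are set to zero outside it. Recall that $r_n/\tau=h^{1/2}\ge n_*^{-1/6}$.

The event $H-\zeta<y\le H$ is the event $b-G-\zeta<\varepsilon\le b-G$. For $t>m$ and $U_t\in\bigcup T_j$, its conditional probability is $\zeta f(b)\{1+O(\zeta\log n)\}$. The centered weighted count in $\hat f$ is a martingale with variance $O(n_*\zeta)$. Also $\mathbb P_2[\omega\kappa(\tilde z)]\ge c$ with high probability, by (C4). Hence
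$$\hat f/f(b)=1+O_p(n_*^{-1/3}\log n).$$

Similarly, $p_t=P(\xi_t=1|\mathcal F_{t-1},U_t)=p(U_t)$, where on $\bigcup T_j$
$$p(U)=\int_{b-G(U)}^bf=f(b)\,G(U)\{1+O(\tau\log^2n)\}.$$
The residual in (4) can be written as

$$H+\xi/\hat f-\hat b-\tilde F=(F_0-\tilde F+b-\hat b)+(p/\hat f-G)+(\xi-p)/\hat f. \tag{A.9}$$

The second term is $O_p(\tau n_*^{-1/3}\log^2n)=o_p(r_n)$, uniformly on $\bigcup T_j$.

For the first term, replacing $\tilde V$ by $V$ in (4) costs $O_p(\tau n_*^{-1/5}\log^2n)=o_p(r_n)$. Since $EV=0$, we have $(b-\hat b)\mathbb P_2V=O_p(\tau n^{-1/2})$. Lemma A.4 gives
$$\mathbb P_2[V(F_0-\tilde F)]=J(\theta-\tilde\theta)+O_p\{n^{-1/2}(\tau\log n)^{2/3}+\tau(\tau\log n)^{1/2}\}.$$
All these remainders are $o_p(r_n)$ by (3). Moreover, $\hat J=J+O_p(n_*^{-1/5}\log n)$ and $|\tilde\theta-\theta|\le C\tau$. Substituting (A.9) into (4) therefore yields

$$\hat\theta-\theta=\frac{\hat J^{-1}S_n}{m\hat fh^{1/2}}+o_p(r_n),\qquad S_n=h^{1/2}\sum_{t=m+1}^{2m}\tilde V_t(\xi_t-p_t). \tag{A.10}$$

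Here $\{mf(b)h^{1/2}\}^{-1}$ lies between two constant multiples of $r_n$.

The sum $S_n$ is a martingale with increments $O(h^{1/2})$. Its predictable variation is $\Gamma_n=\mathbb P_2\Upsilon$, where
$$\Upsilon(U)=hm\,\tilde V\tilde V^Tp(1-p).$$
By Lemma A.5 and $n_*h\tau=1$, we have $c\tilde V\tilde V^T\le\Upsilon\le CR_jI$ on $T_j$, and $\Upsilon=0$ outside $\bigcup T_j$. By Lemma A.3, $\Gamma_n=O_p(h\sum R_j)=O_p(1)$. Stopping the martingale before the trace of its predictable variation exceeds a large constant shows that $S_n=O_p(1)$. Hence $\hat\theta-\theta=O_p(r_n)$.

The same stopping argument gives $h\sum\tilde V_t\tilde V_t^T(\xi_t-p_t)=O_p(h^{1/2})$. Since $p=o(1)$ uniformly on $\bigcup T_j$,

$$m^2\hat f^{\,2}h\,\hat\Sigma=J^{-1}\Gamma_nJ^{-1}+o_p(1). \tag{A.11}$$

In particular, $\hat\Sigma=O_p(r_n^2)$.

For normality, let $\bar\Gamma_n$ be the integral of $\Upsilon$ against the stationary law of $U$. This matrix is $\mathcal F_m$-measurable and $O_p(1)$. It is at least $cI$, because (C5) and the Cauchy–Schwarz inequality give $EVV^T\ge cI$.

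The first $\lceil n^{1/2}\rceil$ terms of $\mathbb P_2\Upsilon$ contribute $o(1)$, since $|\Upsilon|\le C\log n$. By absolute regularity, the joint law of the first half and the remaining covariates is within $o(1)$ in total variation of the product of their laws. Under the product law, conditionally on the first half, the remaining average has variance $O(\log^2n/n)$. Thus $\Gamma_n-\bar\Gamma_n=o_p(1)$.

It follows that $(J^{-1}\bar\Gamma_nJ^{-1})^{-1/2}J^{-1}S_n$ is a martingale with uniformly vanishing increments and predictable variation tending to $I$ in probability. It converges to $N(0,I)$ by the martingale central limit theorem (Hall and Heyde 1980, cor. 3.1). Equations (A.10) and (A.11) complete the proof. ∎

### Proof of Corollaries 1 and 2

*Mixing and the lower bound.* In Example 1, (C3) is immediate and (C7) holds with $d_0=1$.

In Example 2, the cube is invariant for every $F$ uniformly close to $F^*$. The transition kernels of $F$ and $F^*$ differ by at most $C\sup|F-F^*|$ in total variation. Some iterate of the central kernel contracts total variation by the factor $1/4$. For small $\rho$, the same iterate contracts by $1/2$ throughout $\mathcal N_\rho$. The chains are therefore geometrically absolutely regular with common constants, and their stationary laws are within $C\sup|F-F^*|$ of the central one.

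If all chains start from the central stationary law, (C7) holds with $d_0=2$. Indeed, $z_t^*$ is $\varepsilon_{t-1}$ plus a function of $U_{t-1}$. The models in the proof of Theorem 1 satisfy $\sup|F-F^*|\le C\tau$. Starting each from its own stationary law thus changes its distribution by only $O(\tau)$, and (5) holds for the stationary autoregression.

*Smoothness of the design density.* We claim that almost every point has a neighborhood on which the density $\pi(u,w)$ of $Z_t$ is bounded and Lipschitz in $u$, uniformly over $\mathcal N_\rho$ for small $\rho$. In Example 1 this is assumed. In Example 2, $\pi\le L^{p+1}$ and
$$\pi(u,w)=\int_{-\bar y}^{\bar y}f\{u-F(w,v)\}\,\pi(w,v)\,dv,$$
where $(w,v)$ is the preceding state.

By Sard's theorem and Fubini's theorem, for almost every $(u,w)$ neither $u-b$ nor $u+b$ is a critical value of $v\mapsto F^*(w,v)$. Near such a point, and for small $\rho$, we have $|\partial_vF|\ge c$ wherever $u-F(w,v)$ is within $c$ of $\pm b$. Since $\partial_vF$ is uniformly Lipschitz, the set of $v$ for which $u-F(w,v)$ is within $\epsilon$ of $\pm b$ has measure at most $C\epsilon$. Away from $\pm b$, the density $f$ is Lipschitz. This proves the claim.

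*Conditions (C4) and (C5).* By (6), we can choose such a point $(u^\circ,w^\circ)$ in the support of the central law at which the derivative of the slope vector is nonzero. Let $\mathcal A=\{|w-w^\circ|\le\epsilon\}$ for small $\epsilon$. Near the corresponding index value,
$$W(x)=\int_{|w-w^\circ|\le\epsilon}XX^T\pi(x-\theta^Tw,w)\,dw,$$
and $W_i$ has the additional factor $w_i$. These functions are uniformly bounded and Lipschitz.

At the center, choose a short closed interval on which the first diagonal entry of $W$ is positive and the slope derivative is nonzero. On this interval, the conditional law of $w$ given the index and $U\in\mathcal A$ has a density, so $W$ is positive definite. For $a\ne0$,
$$a^TD=(a^Tw)\,\Phi^{*\prime}(z)^TX$$
is a polynomial of degree exactly 2 in $w$. It therefore differs almost surely from the affine function $a^TM(z)X$. Hence
$$J=E[\omega\kappa(z)(D-MX)(D-MX)^T]$$
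is positive definite for any admissible $\kappa$ supported inside this interval.

As $\rho\to0$, the functions $W$ and $W_i$ converge to their central values in $L^1$. They then converge uniformly, because they are uniformly Lipschitz, and $J$ converges as well. After rescaling the interval to $[0,1]$, conditions (C1)–(C5) hold on $\mathcal N_\rho$ with a common $L$.

Take $\Theta$ to be the ball of radius $\rho\le\rho_0/2$ about $\theta^*$. Theorem 2 then supplies the upper bounds and the normal limit. The last statement of Corollary 1 follows from the two theorems, because $r_n=o(n^{-1/2})$ exactly when $e^{-b_n^2/2}n^{s/(2s+1)}\to\infty$. ∎
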